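# Skorokhod Drift Estimators in Fractional SDE Need No Second Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skorokhod integral used to estimate the drift of a fractional SDE depends on the unknown drift. Comte and Marie approximate it from a second path driven by the same noise. We ask what is lost if the estimator itself is substituted for the drift instead. For $H>1/2$, we prove that the estimating equation is, path by path, monotone on nonincreasing drifts. Hence the fixed point estimator exists and is unique for every time horizon. In a well specified least squares model, its empirical error never exceeds that of the Skorokhod oracle. In models of dimension $m$ localized in a compact interval, its asymptotic variance is at most of order $m^{1/H-1}$, while that of the oracle is at least of order $m^{3-1/H}$. From one long path, the fixed point Nadaraya–Watson estimator of a smooth dissipative drift attains the optimal rate $T^{H-1}$, with an explicit confidence band.

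## 1. Introduction

Let $X$ be the solution of
$$X_t=x_0+\int_0^t b(X_s)\,ds+\sigma B_t,\tag{1}$$
where $B$ is a fractional Brownian motion with Hurst index $H\in\,]1/2,1[$. The parameters $H$ and $\sigma>0$ are known, and $b:\mathbb R\to\mathbb R$ is to be estimated from continuous observations on $[0,T]$.

In the parametric setting, Hu and Nualart [6] and Hu, Nualart and Zhou [8] study least squares estimators built on the Skorokhod integral $\int\varphi(X)\delta X$.

In the nonparametric setting, Comte and Marie [4] use this integral in a Nadaraya–Watson estimator, after showing that the pathwise integral gives an estimator tending to $0$. For smooth dissipative $b$, they reach every rate slower than $T^{-(1-H)/3}$, under an assumption on the denominator which they check in the Gaussian case. In [5] they treat projection estimators from $N$ independent paths. In a trigonometric space of dimension $m$, their variance bound is of order $m^3/N$, against $m/N$ for Brownian noise.

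These estimators are oracles, because the Skorokhod integral contains the factor $\exp(\int_s^t b'(X_r)dr)$. The remedy in [4] is to read this factor off a second path, started at $x_0+\varepsilon$ and driven by the same noise.

Marie [12] proposed to replace $b$ by the estimator and to solve the resulting fixed point equation. Amorino, Coutin and Marie [1] extend this to multiplicative noise. Both papers estimate one parameter and use Picard's theorem, which requires a short horizon. In the nonparametric version [13], $T$ must tend to $0$, and the quadratic risk bound for a once differentiable drift is $N^{-(2H-1)/(10H)}$. Amorino, Nourdin and Shevchenko [2] study both remedies for particle systems. In all these works, the fixed point is treated as an approximation of the oracle which costs some precision.

This paper asks how much precision the second path really buys. For decreasing drifts, the fixed point turns out to be the better estimator.

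- The dependence of the Skorokhod integral on the drift has a sign, on every continuous path (Theorem 2.2).
- The fixed point therefore exists, is unique and can be computed for all $T$, $N$ and $m$. It is pathwise at least as accurate as the oracle in a well specified model (Theorem 3.1).
- In the setting of [4], one path gives the optimal rate $T^{H-1}$ and a limit law (Theorem 3.3).
- For independent paths, the gain in variance is at least of order $m^{4-2/H}$. The fixed point attains the Cramér–Rao bound up to a constant that does not depend on the model (Theorem 3.5).

The idea of taking a fixed point is Marie's. To our knowledge, the monotonicity and the general comparison with the oracle are new. We do not treat discrete observations, $H<1/2$, or multidimensional equations.

Section 2 presents the monotonicity theorem and some Gaussian tools. The statistical results are stated in Section 3, and the proofs are in Section 4.

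**Notations.**

1. $\mathrm{Lip}_b^k$ is the space of $C^k$ functions on $\mathbb R$ whose derivatives of orders $1,\dots,k$ are bounded. For a compact interval $I$, $C^1_I$ is the space of $C^1$ functions on $\mathbb R$ supported in $I$.
2. For $a\in\mathbb R$, $\|f\|_a^2:=\int(1+|\xi|)^{2a}|\widehat f(\xi)|^2d\xi$, where $\widehat f$ is the Fourier transform of $f$.
3. $\gamma(r):=H(2H-1)r^{2H-2}$ for $r>0$, and $\langle f,g\rangle_{\mathcal H}:=\iint f(s)g(t)\gamma(|t-s|)\,ds\,dt$. The Malliavin derivative is $\mathbf D$, and $\delta(Y)=\int_0^TY_t\,\delta B_t$.
4. $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. The positive constants $c,C$ may change from line to line.

## 2. The Skorokhod integral as a function of the drift

### 2.1. The integral with a trial drift

Let $X$ be a continuous path on $[0,T]$, and let $g,\varphi$ be $C^1$ on its range. Define
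$$\mathcal S_g(\varphi):=\int_{X_0}^{X_T}\varphi(y)\,dy-\sigma^2\int_0^T\!\!\int_0^t\varphi'(X_t)\exp\Big(\int_v^tg'(X_s)ds\Big)\gamma(t-v)\,dv\,dt .$$
This is computable from the path. The next proposition is [4, Proposition 2.7], combined with the change of variable formula for Young's integral.

**Proposition 2.1.** *If $b,\varphi\in\mathrm{Lip}_b^1$ and $X$ solves (1), then almost surely*
$$\mathcal S_b(\varphi)=\int_0^T\varphi(X_t)\,\delta X_t=\int_0^T(\varphi b)(X_t)\,dt+\sigma\,\delta(\varphi(X)).$$

### 2.2. A monotonicity theorem

For continuous functions $u,f_1,f_2$ on $[0,T]$, put $J_u(t,s):=\exp(-\int_s^tu)$ and
$$Q_u(f_1,f_2):=\iiint_{0<v<s<t<T}f_1(s)f_2(t)J_u(t,v)\gamma(t-v)\,dv\,ds\,dt .$$
Differentiation under the integral gives
$$\frac{d}{d\theta}\mathcal S_{g+\theta\varphi}(\psi)=-\sigma^2Q_u(\varphi'(X),\psi'(X)),\qquad u=-(g+\theta\varphi)'(X).\tag{2}$$
In particular, if $g_0',g_1'\le-M\le0$ on the range of $X$, then
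$$|\mathcal S_{g_1}(\psi)-\mathcal S_{g_0}(\psi)|\le\sigma^2T\,\|\psi'\|_\infty\|g_1'-g_0'\|_\infty\int_0^Tre^{-Mr}\gamma(r)\,dr.\tag{3}$$

**Theorem 2.2.** *For all continuous $f$ and $u\ge0$,*
$$Q_u(f,f)\ge\frac{\gamma(T)}{2(1+T\|u\|_\infty)^2}\int_0^T\Big(\int_r^Tf(t)\,dt\Big)^2dr.\tag{4}$$
*Consequently, for every continuous path and all $C^1$ functions $g_0,g_1$ with $g_0',g_1'\le0$ on its range,*
$$\mathcal S_{g_1}(g_1-g_0)-\mathcal S_{g_0}(g_1-g_0)\le0.\tag{5}$$

In a one parameter model $\theta g$ with $g'\le0$, the function $f=(g_1-g_0)'(X)$ has a constant sign and (5) is obvious. The content of the theorem is that $f$ may oscillate arbitrarily.

### 2.3. Cameron–Martin shifts

We recall three standard facts. Let $\|\cdot\|_{\rm CM}$ be the Cameron–Martin norm of $B$ on $[0,T]$.

**(G1)** One has $|\kappa(t)-\kappa(r)|\le|t-r|^H\|\kappa\|_{\rm CM}$. For compactly supported $v\in L^2(\mathbb R)$, the spectral representation of $B$ gives
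$$\Big\|\int_0^\cdot v\Big\|_{\rm CM}^2\le C_H\int|\xi|^{2H-1}|\widehat v(\xi)|^2d\xi=C_H'\iint_{\mathbb R^2}\frac{(v(t)-v(r))^2}{|t-r|^{2H}}\,dr\,dt.\tag{6}$$
Fix a smooth nondecreasing function $\omega$, equal to $0$ on $\mathbb R_-$ and to $1$ on $[1,\infty[$. Put $\kappa_{r,\tau}(t):=\tau^H\omega((t-r)/\tau)$. By scaling, $1\le\|\kappa_{r,\tau}\|_{\rm CM}\le C$ for $0\le r<r+\tau\le T$, where $C$ depends only on $H$ and $\omega$.

**(G2)** Let $\kappa_1,\dots,\kappa_n$ be linearly independent smooth Cameron–Martin functions, with Gram matrix $G$. Then $B=B^\perp+\xi\cdot\kappa$, where $\xi\cdot\kappa:=\sum\xi_i\kappa_i$. The vector $\xi$ is independent of $B^\perp$ and has density
$$(2\pi)^{-n/2}\sqrt{\det G}\,\exp(-\|\xi\cdot\kappa\|^2_{\rm CM}/2).$$
For $b\in\mathrm{Lip}_b^1$, the solution of (1) satisfies
$$\frac{\partial X_t}{\partial\xi_i}=\sigma\int_0^t\exp\Big(\int_v^tb'(X_s)ds\Big)\kappa_i'(v)\,dv.\tag{7}$$

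**(G3)** Let $P_g$ be the law of the solution of (1) with drift $g\in\mathrm{Lip}_b^1$. These laws are equivalent. Under $P_{g_0}$,
$$\log\frac{dP_{g_0}}{dP_{g_1}}=\Xi_T+\frac12\langle\Xi\rangle_T,\qquad\langle\Xi\rangle_T=\frac1{\sigma^2}\Big\|\int_0^\cdot(g_0-g_1)(X_t)\,dt\Big\|^2_{\rm CM},$$
where $\Xi$ is a continuous martingale starting from $0$. This is Girsanov's theorem for $B$ (see [16] and [11, Theorem 7.7]). The bracket is finite on every $1/2$-Hölder path by (6). By Fernique's theorem, $\mathbb Ee^{\epsilon\langle\Xi\rangle_T}<\infty$ for small $\epsilon>0$.

## 3. Convergence of the fixed point estimators

### 3.1. Existence, uniqueness and comparison with the oracle

Let $X^1,\dots,X^N$ be nonconstant continuous paths starting from $x_0$, and let $R$ be the union of their ranges. Write $\mathcal S^i_g$ for the functional $\mathcal S_g$ of the path $X^i$. Consider the following objects, which may depend on the data:

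- a Hilbert space $E$ and a bounded linear map $\Lambda:E\to C^1(R)$;
- a nonempty closed convex set $\mathcal C\subset E$ such that $(\Lambda w)'\le0$ for all $w\in\mathcal C$;
- a closed affine subspace $\mathcal M$ of $E$ containing $\mathcal C$.

For $g\in C^1(R)$, define $\Phi(g)\in E$ by
$$\langle\Phi(g),v\rangle_E=\frac1{NT}\sum_{i=1}^N\mathcal S_g^i(\Lambda v),\qquad v\in E.$$
The *oracle* is $\widehat b:=\Pi_{\mathcal M}\Phi(b)$. The *fixed point estimator* is defined by
$$\widetilde b=\Pi_{\mathcal C}\,\Phi(\Lambda\widetilde b).\tag{8}$$

**Theorem 3.1.** *The following hold for all $T$, all $N$ and all such paths.*

1. *Equation (8) has a unique solution.*
2. *Put $\mathsf L:=\sigma^2T^{2H}\|\Lambda\|^2$ and $\tau:=1/(1+\mathsf L^2)$. From any $w_0\in\mathcal C$, the sequence*
$$w_{n+1}:=\Pi_{\mathcal C}\big((1-\tau)w_n+\tau\Phi(\Lambda w_n)\big)$$
*satisfies $\|w_n-\widetilde b\|_E\le(1-\tau)^{n/2}\|w_0-\widetilde b\|_E$.*
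3. *For every $w\in\mathcal C$,*
$$\|\widetilde b-w\|_E^2\le\langle\Phi(\Lambda w)-w,\widetilde b-w\rangle_E.\tag{9}$$
*If moreover $\Lambda w=b$ on $R$, then*
$$\|\widetilde b-w\|_E^2+\|\widetilde b-\widehat b\|_E^2\le\|\widehat b-w\|_E^2.\tag{10}$$

**Example (least squares).** Let $E$ be a finite dimensional subspace of $C^1(R)$, with the empirical norm
$$\|v\|_E^2=\frac1{NT}\sum_i\int_0^Tv(X_t^i)^2dt.$$
Let $\Lambda$ be the inclusion and $\mathcal C=\{g\in\mathcal M:g'\le0\}$. For $\mathcal M=E$, $\widehat b$ is the least squares oracle of [5], and of [6, 8] in the scalar case. If $b\in\mathcal C$, then (10) transfers every upper bound on its empirical error to $\widetilde b$, with the same constant.

In the rest of the paper, the paths solve (1) and the drift satisfies the following condition.

**Assumption 3.2.** $b\in\mathrm{Lip}_b^1$ and $b'\le-M$ for some $M>0$.

### 3.2. The Nadaraya–Watson estimator computed from one path

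Take $N=1$. Let $K$ be a $C^1$ probability density supported in $[-1,1]$, and put
$$K_h:=\frac1hK\Big(\frac\cdot h\Big),\qquad \widehat f_{T,h}(x):=\frac1T\int_0^TK_h(X_t-x)\,dt,\qquad R_h:=R+[-h,h].$$
Choose $\mathcal M=E=L^2(R_h,(\widehat f_{T,h}+1/T)\,dx)$ and $\Lambda w:=K_h*w$. Then
$$\Phi(g)(x)=\frac{\mathcal S_g(K_h(\cdot-x))}{1+\int_0^TK_h(X_t-x)\,dt}.$$
Apart from the $1$ in the denominator, $\Phi(b)$ is the estimator of [4]. Fix an integer $k\ge2+12/(2H-1)$. For $T>1$, let $\widetilde b_{T,h}$ be the solution of (8) with
$$\mathcal C:=\{w\in W^{k,\infty}(R_h):\ w'\le0,\ \|w^{(i)}\|_\infty\le\log T\text{ for }1\le i\le k\}.$$

**Theorem 3.3.** *Under Assumption 3.2, suppose that $b\in\mathrm{Lip}_b^k$ and $0<h=h(T)\le1/T$. For every compact interval $I$, $\mathbb P(I\subset R)\to1$ as $T\to\infty$, and*
$$T^{1-H}\sup_{x\in I}\Big|\widetilde b_{T,h}(x)-b(x)-\frac{\sigma B_T}{T}\Big|\xrightarrow{\ \mathbb P\ }0.$$
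*In particular, for $z>0$, the band $\widetilde b_{T,h}\pm z\sigma T^{H-1}$ contains $b$ on all of $I$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le z)$.*

**Remarks.**

1. The hypotheses on $b$ are implied by those of [4], and no assumption on the denominator is needed. The value of $k$ is not optimized.
2. The projection does the smoothing, so $h$ needs no lower bound. The kernel makes $\Phi\circ\Lambda$ Lipschitz, so that the iteration of Theorem 3.1 applies.
3. The rate is optimal. By (6) and (G3), the Kullback divergence between $P_b$ and $P_{b+T^{H-1}}$ is bounded in $T$. Hence no estimator of the drift at a point has an error $o_{\mathbb P}(T^{H-1})$ under both laws.

### 3.3. The size of the gain over the oracle

Now fix $T$ and a compact interval $I$. Put $u:=-b'(X)$, and for $\varphi,\psi\in C^1_I$ define
$$\Psi(\varphi,\psi):=\mathbb E\int_0^T(\varphi\psi)(X_t)\,dt,\qquad \mathfrak M(\varphi,\psi):=\Psi(\varphi,\psi)+\sigma^2\,\mathbb EQ_u(\varphi'(X),\psi'(X)),$$
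$$\Sigma(\varphi):=\sigma^2\,\mathbb E\,\delta(\varphi(X))^2,\qquad\mathfrak F(\varphi):=\frac1{\sigma^2}\,\mathbb E\Big\|\int_0^\cdot\varphi(X_t)\,dt\Big\|^2_{\rm CM}.$$
Write $|\varphi|_\Psi^2:=\Psi(\varphi,\varphi)$. This defines a norm on $C_I^1$ by (G3).

The oracle and the fixed point solve estimating equations with the same noise, of variance $\Sigma$. The slope of the equation is $\Psi$ for the oracle and $\mathfrak M$ for the fixed point. The form $\mathfrak F$ is the Fisher information. In this subsection, constants depend only on $b,H,\sigma,x_0,T$ and $I$.

**Proposition 3.4.** *Put $\beta:=1-1/(2H)\in\,]0,1/2[$. Under Assumption 3.2, for every $\varphi\in C_I^1$, one has $|\varphi|_\Psi\le C\|\varphi\|_0$, and each of $\mathfrak M(\varphi,\varphi)$, $\Sigma(\varphi)$ and $\mathfrak F(\varphi)$ lies between $c\|\varphi\|_\beta^2$ and $C\|\varphi\|_\beta^2$.*

Suppose that $N$ independent paths are observed, and that $b$ agrees outside $I$ with a known $C^1$ function $b_0$. Let $V=V_N$ be any subspace of $C^1_I$, of dimension $m=m_N\ge1$. Consider the least squares estimators $\widehat b$ and $\widetilde b$ for the model $\mathcal M=b_0+V$, with $E$ spanned by the restrictions of $b_0$ and $V$ to $R$. Put
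$$D:=1+\sup_{\varphi\in V\setminus\{0\}}\frac{\|\varphi'\|_\infty}{|\varphi|_\Psi},\qquad\varepsilon:=\min_{g\in b_0+V}\|g'-b'\|_\infty .$$

**Theorem 3.5.** *Under Assumption 3.2, suppose that $m^3D^{10}=o(N)$ and $D\varepsilon=o(N^{-1/2})$. Then, in the norm $|\cdot|_\Psi$,*
$$\sqrt N(\widetilde b-b)=\widetilde Z+o_{\mathbb P}(1),\qquad\sqrt N(\widehat b-b)=\widehat Z+o_{\mathbb P}(1),$$
*where $\widetilde Z$ and $\widehat Z$ are normalized sums of $N$ centered i.i.d. elements of $V$, and*
$$\mathbb E|\widetilde Z|_\Psi^2\le C\,m^{1/H-1},\qquad\mathbb E|\widehat Z|_\Psi^2\ge c\,m^{3-1/H}.$$
*Moreover, for every linear form $L$ on $V$,*
$$\operatorname{var}L(\widetilde Z)\le C\sup_{\varphi\in V\setminus\{0\}}\frac{L(\varphi)^2}{\mathfrak F(\varphi)}.\tag{11}$$
*The constants do not depend on $V$.*

The supremum in (11) is the Cramér–Rao bound. The two exponents lie on opposite sides of the Brownian exponent $1$. Thus the oracle cannot achieve the Brownian order $m$ in any such model, while the fixed point improves on it.

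The proof shows that the constraint $g'\le0$ is inactive with probability tending to $1$. The gain comes entirely from the term $\mathfrak M-\Psi$. This is the same term that prevents $\Phi$ from being a contraction when $m$ is large.

**Example.** The conditions of Theorem 3.5 hold for any fixed model containing $b$. Both estimators are then asymptotically Gaussian.

For a growing model, let $b-b_0$ be smooth, and let $V$ consist of the splines of a fixed degree, with equally spaced knots, that are supported in $I$. The density of $\int_0^T\mathbb P(X_t\in\cdot)\,dt$ is bounded below on $I$ by the Gaussian lower bound of [9, Theorem 1.3], so $D=O(m^{3/2})$. For any $0<a<1/18$, the choice $m=\lfloor N^a\rfloor$ is allowed if the degree is large enough. Then $|\widetilde b-b|_\Psi^2=O_{\mathbb P}(N^{-1+a(1/H-1)})$, for every $T$.

### 3.4. Special case of the fractional Ornstein–Uhlenbeck process

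Let $N=1$, $x_0=0$ and $b(x)=-\lambda x$ with $\lambda>0$. In the model $\{x\mapsto-\theta x\}$, the oracle is $\widehat\theta=\Theta_T(\lambda)$, and (8) reads $\widetilde\theta=\Theta_T(\widetilde\theta)\vee0$, where
$$\Theta_T(\theta):=\frac{\sigma^2\int_0^T(T-r)e^{-\theta r}\gamma(r)\,dr-X_T^2/2}{\int_0^TX_t^2\,dt}.$$
By [6], almost surely $\widehat\theta\to\lambda$ and $T^{-1}\int_0^TX_t^2dt\to\sigma^2H\Gamma(2H)\lambda^{-2H}$. So $\widetilde\theta\to\lambda$ by (10), and $\Theta_T'(\theta)\to(1-2H)(\lambda/\theta)^{2H}$ locally uniformly in $\theta>0$. The mean value theorem gives
$$\widetilde\theta-\lambda=\frac{\widehat\theta-\lambda}{2H+o(1)}\qquad\text{almost surely.}$$
For $H<3/4$, Hu and Nualart [6] found this factor $2H$ between the limit laws of their least squares and moment estimators. Theorems 3.1 and 3.5 show that this is an instance of a general phenomenon.

## 4. Proofs

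### 4.1. Proof of Theorem 2.2

Write $J=J_u$. For $0\le p<q\le T$ and $s\in[p,q]$, put
$$a(s):=\int_p^sJ(s,v)\,dv,\qquad\zeta_q(s):=\int_s^qf(t)J(t,s)\,dt.$$
Then $a'=1-ua$ and $\zeta_q'=u\zeta_q-f$, so
$$(a\zeta_q^2)'=(1+ua)\zeta_q^2-2af\zeta_q .$$
The function $a\zeta_q^2$ vanishes at $p$ and at $q$. Since $J(t,v)=J(t,s)J(s,v)$,
$$\begin{aligned}Q^{[p,q]}&:=\iiint_{p<v<s<t<q}f(s)f(t)J(t,v)\,dv\,ds\,dt\\&=\int_p^qaf\zeta_q=\frac12\int_p^q(1+ua)\zeta_q^2\ \ge\ \frac12\int_p^q\zeta_q^2.\end{aligned}$$

As in Pólya's criterion, write the convex kernel $\gamma$ as a mixture of indicators:
$$\gamma(t-v)=\iint_{p<v,\ q>t}\gamma''(q-p)\,dp\,dq,\qquad\gamma''>0.$$
Fubini's theorem applies because $\gamma$ is integrable at $0$. It gives
$$Q_u(f,f)=\iint_{p\vee0<q\wedge T}Q^{[p\vee0,\,q\wedge T]}\,\gamma''(q-p)\,dp\,dq .$$
The integrand is nonnegative. Keeping only the region $q>T$, we get
$$Q_u(f,f)\ge\frac12\int_0^T\zeta_T(s)^2\gamma(T-s)\,ds\ge\frac{\gamma(T)}2\int_0^T\zeta_T^2 .$$
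Finally, $\int_r^Tf=\zeta_T(r)+\int_r^Tu\zeta_T$. The $L^2([0,T])$ norm of this function is at most $(1+T\|u\|_\infty)\|\zeta_T\|_{L^2}$, which proves (4).

To obtain (5), integrate (2) over $\theta\in[0,1]$ with $g=g_0$ and $\varphi=\psi=g_1-g_0$. ∎

### 4.2. Proof of Theorem 3.1

Given Theorem 2.2, this is the classical argument of Zarantonello [17] and of Lions and Stampacchia [10]. Put $F:=\Phi\circ\Lambda$. By (5) and (3), for $w,w'\in\mathcal C$,
$$\langle F(w)-F(w'),w-w'\rangle_E\le0,\qquad\|F(w)-F(w')\|_E\le\mathsf L\|w-w'\|_E.$$
So the map $w\mapsto\Pi_{\mathcal C}((1-\tau)w+\tau F(w))$ multiplies squared distances by at most $(1-\tau)^2+\tau^2\mathsf L^2=1-\tau$. A point $w\in\mathcal C$ is fixed by this map if and only if
$$\langle F(w)-w,v-w\rangle_E\le0\qquad\text{for all }v\in\mathcal C.\tag{12}$$
This condition also characterizes the solutions of (8). Assertions 1 and 2 follow.

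Let $w\in\mathcal C$ and $d:=\widetilde b-w$. By (12) at $\widetilde b$ and by monotonicity,
$$\|d\|_E^2\le\langle F(\widetilde b)-w,d\rangle_E\le\langle F(w)-w,d\rangle_E,$$
which is (9). If $\Lambda w=b$, the right side equals $\langle\widehat b-w,d\rangle_E$, because $d$ is parallel to $\mathcal M$. Expanding $\|\widehat b-w-d\|_E^2$ gives (10). ∎

### 4.3. Proof of Theorem 3.3

In this subsection, constants do not depend on $T$, and $T$ is large. Put
$$\rho:=T^{H-1},\qquad\eta:=(2H-1)(1-H),\qquad\ell:=T^{-\eta/12},\qquad c_T:=\sigma B_T/T.$$
Note that $\eta<\min(H-1/2,\,1-H)$. Together with the choice of $k$, this gives
$$\rho\log T\le\ell^{12},\qquad T^{-1}\le\rho^2\ell^{12},\qquad\ell^{2k-3}\le\rho^2.\tag{13}$$
Write $\overline\varphi:=T^{-1}\int_0^T\varphi(X_t)dt$ and $\|\varphi\|_T^2:=\overline{\varphi^2}$. Define pathwise a continuous linear form on $C^1(R)$ by
$$\nu(\varphi):=T^{-1}\mathcal S_b(\varphi)-\overline{(b+c_T)\varphi}.$$
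Cut $[0,T]$ into the *windows* $[n,n+1]$, for $0\le n<\lfloor T\rfloor-1$, and $[\lfloor T\rfloor-1,T]$.

**Lemma 4.1.**

1. *$\sup_t\mathbb E|X_t|<\infty$.*
2. *With probability tending to $1$, one has $|c_T|\le\rho\log T$ and $\sup_{[0,T]}|X|\le\log T$, and on each window the $1/2$-Hölder seminorm of $X$ is at most $\log T$ and its oscillation is at least $\ell$.*
3. *On any fixed compact interval, the densities of $X_t$, $t\ge1$, have a common positive lower bound.*

*Proof.* Let $Y_n$ be the $1/2$-Hölder seminorm of $B$ on $[n,n+2]$. These variables have a common law with Gaussian tails. For $t\in[n,n+1]$, the function $y(t):=X_t-\sigma(B_t-B_n)$ satisfies $|y|'\le-M|y|+C(1+Y_n)$ almost everywhere. Hence
$$|X_t|\le e^{-M(t-n)}|X_n|+C(1+Y_n).$$
Iteration proves 1. With (1), it also bounds the supremum and the Hölder seminorms of $X$ by $C(1+\max_{n\le T}Y_n)=O_{\mathbb P}(\sqrt{\log T})$. The bound on $c_T$ holds because $c_T/\rho\sim\mathcal N(0,\sigma^2)$.

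Fix an integer $p\ge24/\eta$. If $X$ oscillates by less than $\ell$ on $[n,n+1]$, then by (1) the $p$ second differences of $B$ on the grid of mesh $1/(p+1)$ in this interval are all $O(\ell)$. They form a nondegenerate Gaussian vector whose law does not depend on $n$. So this event has probability at most $C\ell^p\le CT^{-2}$, and a union bound completes the proof of 2.

For 3, apply (G2) with the single direction $\kappa_{t-1,1}$. The variance of $\xi$ lies in $[c,1]$. Given $B^\perp$, one has $X_t=\Theta(\xi)$, with $\sigma e^{-\|b'\|_\infty}\le\Theta'\le\sigma$ by (7). By 1, $|\Theta(0)|\le C$ with probability at least $1/2$. On this event, $\Theta^{-1}$ is uniformly bounded on the compact interval, so the conditional density of $X_t$ is bounded below there. ∎

**Lemma 4.2.** *For deterministic $\varphi\in\mathrm{Lip}_b^1$, put $\mathcal E(\varphi):=\mathbb E\|\varphi'\|_T^2$. Then*
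$$\operatorname{var}\overline\varphi\le C\rho^2\mathcal E(\varphi),\qquad\mathbb E\big[\nu(\varphi)^2\mathbf 1_{|c_T|\le\rho\log T}\big]\le C\rho^2\ell^{24}\big(\mathcal E(\varphi)+\rho^2\|\varphi'\|_\infty^2\big).$$

*Proof.* One has $|\mathbf D_vX_t|\le\sigma e^{-M(t-v)}\mathbf 1_{v\le t}$. The $\mathcal H$-scalar product of these majorants, at times $t$ and $s$, is at most
$$C\int e^{-M|z|}|t-s-z|^{2H-2}dz\le C(1+|t-s|)^{2H-2}.$$
We use the Gaussian covariance identity
$$\operatorname{cov}(F,G)=\int_0^1\mathbb E\big\langle\mathbf DF(B),\mathbf DG(\theta B+\sqrt{1-\theta^2}B')\big\rangle_{\mathcal H}\,d\theta,$$
where $B'$ is an independent copy of $B$ (see [14, Sections 2.8–2.9]). Put $d_t^2:=\mathbb E\varphi'(X_t)^2$. By Cauchy–Schwarz,
$$|\operatorname{cov}(\varphi(X_t),\varphi(X_s))|+|\mathbb E\langle\mathbf D\varphi(X_t),\mathbf D\varphi(X_s)\rangle_{\mathcal H}|\le Cd_td_s(1+|t-s|)^{2H-2}.\tag{14}$$
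Integration, with $2d_td_s\le d_t^2+d_s^2$, gives the first bound.

Put $U_t:=\varphi(X_t)-\mathbb E\varphi(X_t)$ and $\mu(t):=\mathbb E\varphi(X_t)-\mathbb E\overline\varphi$. By Proposition 2.1,
$$\nu(\varphi)=\frac\sigma T\delta(U)+\frac\sigma T\delta(\mu)-c_T(\overline\varphi-\mathbb E\overline\varphi).$$
The last term is controlled by the first bound and (13).

For the first term, use $\mathbb E\delta(U)^2\le\mathbb E\|U\|^2_{\mathcal H}+\mathbb E\|\mathbf DU\|^2_{\mathcal H\otimes\mathcal H}$ [15, Proposition 1.3.1]. By (14) and the inequality $(1+r)^{2H-2}\le r^{-2\eta}$,
$$T^{-2}\,\mathbb E\delta(U)^2\le\frac CT\mathcal E(\varphi)\int_0^Tr^{2H-2-2\eta}dr\le C\rho^2\ell^{24}\mathcal E(\varphi).$$

For the second term, restart (1) from $x_0$ at time $s$, with the same noise. At time $s+t$, this solution has the law of $X_t$ and is within $e^{-Mt}|X_s-x_0|$ of $X_{s+t}$. By Lemma 4.1,
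$$|\mathbb E\varphi(X_{s+t})-\mathbb E\varphi(X_t)|\le C\|\varphi'\|_\infty e^{-Mt}.$$
Hence $|\mu(t)|\le C\|\varphi'\|_\infty(e^{-Mt}+1/T)$ on $[0,T]$, and $\mathbb E\delta(\mu)^2=\|\mu\mathbf 1_{[0,T]}\|_{\mathcal H}^2\le C\|\varphi'\|_\infty^2$. Since $T^{-2}\le\rho^4\ell^{24}$, the lemma follows. ∎

We now work on the event of Lemma 4.1(2).

**Step 1: the basic inequality.** The function $w:=b+c_T$ belongs to $\mathcal C$. Put $d:=\widetilde b_{T,h}-w$ and $e:=\Lambda d$. Their derivatives of orders $1,\dots,k$ are bounded by $2\log T$. Since $R$ has length at most $2\log T$ and $\min_R|e|\le\|e\|_T$,
$$\sup_R|d-e|\le2h\log T,\qquad\|d\|_\infty\le\|e\|_T+C\log^2T.\tag{15}$$
Jensen's inequality gives $\|e\|_T\le\|d\|_E$. So, by (9),
$$\|e\|_T^2\le T^{-1}\mathcal S_{\Lambda w}(e)-\overline{\Lambda(wd)}-T^{-1}\int_{R_h}wd .$$
Both $(\Lambda w)'$ and $b'$ are at most $-M$, and they differ by $O(h)$. By (3), replacing $\mathcal S_{\Lambda w}$ by $\mathcal S_b$ changes the right side by $O(h\log T)$. Also $|\Lambda(wd)-we|\le Ch\|d\|_\infty$ on $R$, and the last term is $O(T^{-1}\|d\|_\infty\log^2T)$. By (13),
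$$\|e\|_T^2\le\nu(e)+CT^{-1}(1+\|e\|_T)\log^4T\le\nu(e)+\rho\ell^5(\|e\|_T+\rho).\tag{16}$$

**Step 2: local control of $e$.** Extend $e$ beyond $R$ by its Taylor polynomials of degree $k-1$ at the endpoints. Its derivatives of orders $1,\dots,k$ are then $O(\log T)$ within distance $1$ of $R$. For $j\in\mathbb Z$, put
$$I_j:=[(j-1)\ell,(j+1)\ell],\qquad I_j^*:=[(j-2)\ell,(j+2)\ell],\qquad e_j:=\max_{0\le i\le3}\sup_{I_j}\ell^i|e^{(i)}|.$$
Fix a smooth function $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi_j(y):=\psi(y/\ell-j)^2$. Below, $\sum'$ runs over the indices $j$ such that $I_j^*$ meets $R$. They satisfy $|j|\le\ell^{-2}$.

Suppose that $X$ visits $I_j^*$ during a window $W$. Then $X(W)$ contains an interval of length $\ell$ inside $[(j-3)\ell,(j+3)\ell]$. In this interval, choose $k$ subintervals of length $\ell/(2k)$, separated by gaps of the same length. By the Hölder bound, $X$ spends a time at least $(\ell/(2k\log T))^2$ in each of them during $W$. So each of them contains a point $y$ with
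$$e(y)^2\le C\ell^{-2}\log^2T\int_We(X_t)^2dt.$$
Apply Lagrange interpolation at these $k$ points to the Taylor polynomial of $e$ at $j\ell$, of degree $k-1$. The $i$-th derivative of the Taylor remainder is $O(\ell^{k-i}\log T)$. Therefore
$$e_j^2\le C\ell^{-3}\int_We(X_t)^2dt+C\ell^{2k-1}.$$
Multiply by $\psi_j(X_t)$, integrate over $W$, and sum over $j$ and over the windows. Since $\sum_j\psi_j\le4$,
$$\sum\nolimits'\overline{\psi_j}\,e_j^2\le C\ell^{-3}\|e\|_T^2+C\ell^{2k-1}.\tag{17}$$

**Step 3: control of the noise.** Put $q_j:=\mathbb E\overline{\psi_j}$ and $\lambda:=\rho^2\ell^{-5}$. Since $(\psi_j')^2\le C\ell^{-2}\psi_j$, Lemma 4.2 gives $\operatorname{var}\overline{\psi_j}\le C\rho^2\ell^{-2}q_j$. If $q_j>\lambda$, it follows that $\mathbb P(\overline{\psi_j}<q_j/2)\le C\ell^3$. So, with probability tending to $1$,
$$q_j\le2\overline{\psi_j}+\lambda\qquad\text{for all }|j|\le\ell^{-2}.\tag{18}$$

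Let $\chi_j=\chi(\cdot/\ell-j)$ be a smooth partition of unity, with $\chi_j$ supported in $I_j$. Put $y_j:=(j-1)\ell$. Taylor's formula with integral remainder gives $|\nu(\chi_je)|\le e_jZ_j$, where
$$Z_j:=\sum_{i=0}^2\Big|\nu\Big(\chi_j\frac{(\cdot-y_j)^i}{\ell^i}\Big)\Big|+\frac1\ell\int_{I_j}\Big|\nu\Big(\chi_j\frac{(\cdot-z)_+^2}{\ell^2}\Big)\Big|\,dz .$$
All the test functions here are deterministic, $C^1$, supported in $I_j$, and have derivative $O(1/\ell)$. By Lemma 4.2,
$$\mathbb E[Z_j^2\mathbf 1_{|c_T|\le\rho\log T}]\le C\rho^2\ell^{22}(q_j+\lambda).$$
By Markov's inequality, with probability tending to $1$,
$$\sum_{|j|\le\ell^{-2}}\frac{Z_j^2}{q_j+\lambda}\le\rho^2\ell^{19}.\tag{19}$$

**Step 4: conclusion.** By (15), $e_j\le C(\|e\|_T+\log^2T)$ for the indices in $\sum'$. Cauchy–Schwarz and (17)–(19) give
$$\begin{aligned}\nu(e)^2&\le2\rho^2\ell^{19}\sum\nolimits'(\overline{\psi_j}+\lambda)e_j^2\\&\le C\rho^2\ell^{19}\big(\ell^{-3}\|e\|_T^2+\ell^{2k-1}+\rho^2\ell^{-7}(\|e\|_T^2+\log^4T)\big)\\&\le C\rho^2\ell^{11}(\|e\|_T^2+\rho^2).\end{aligned}$$
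With (16), this yields $\|e\|_T^2\le2\rho\ell^5(\|e\|_T+\rho)$, and so $\|e\|_T^2\le C\rho^2\ell^5$.

Let $j\ell$ be within distance $1$ of $I$. By Lemma 4.1(3), $q_j\ge c\ell$. Since $\lambda\le\ell^{19}$, (18) gives $\overline{\psi_j}\ge c\ell$. In particular, $R$ meets all these intervals $I_j^*$, so $I\subset R$. By (17) and (13), $e_j^2\le C\rho^2\ell$. Together with (15), this shows that $\sup_I|d|\le C\rho\sqrt\ell$ with probability tending to $1$.

The statement on the band follows because $c_T/\rho\sim\mathcal N(0,\sigma^2)$. ∎

### 4.4. Proof of Proposition 3.4

From now on $T$ is fixed. The first lemma measures occupation functionals in the norm $\|\cdot\|_{\beta-1}$. A homogeneous version of this norm governs the central limit theorem of Hu, Nualart and Xu [7], and Step 1 below uses the Fourier method of Berman [3].

**Lemma 4.3.** *Let $f$ be continuous and supported in $I$, and put $F_r:=\int_r^Tf(X_t)\,dt$. Then $\mathbb EF_r^2\le C\|f\|^2_{\beta-1}$ for $r\in[0,T]$, and $\mathbb EF_r^2\ge c\|f\|^2_{\beta-1}$ for $r\in[T/3,2T/3]$.*

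*Proof.* By mollification, after enlarging $I$, we may assume that $f$ is smooth. Normalize $\|f\|_{\beta-1}=1$. Put $w(\xi):=(1+|\xi|)^{-1/(2H)}$ and $g:=w|\widehat f|$. Then $\|g\|_{L^2}=1$, and $w\in L^2$ because $H<1$.

**Step 1: Gaussian moments.** Put $G(y):=\int_r^Tf(y+\sigma B_t)\,dt$. Local nondeterminism [3] states that, for $0=t_0<\dots<t_n$,
$$\operatorname{var}\sum_j\eta_j(B_{t_j}-B_{t_{j-1}})\ge c_n\sum_j\eta_j^2(t_j-t_{j-1})^{2H}.$$
Let $n$ be even. Apply Fourier inversion to each factor of $G(y)^n$, and integrate over ordered times. With $\eta_{n+1}=0$, this gives
$$\mathbb EG(y)^n\le C_n\int_{\mathbb R^n}\prod_{j=1}^n|\widehat f(\eta_j-\eta_{j+1})|\,w(\eta_j)^2\,d\eta=C_n\langle w,\mathcal K^{n-1}g\rangle_{L^2},$$
where the operator $\mathcal K$ has kernel
$$w(\eta)|\widehat f(\eta-\eta')|w(\eta')\le g(\eta-\eta')\big(w(\eta)+w(\eta')\big).$$
This inequality follows from the subadditivity of $1/w$. The Hilbert–Schmidt norm of $\mathcal K$ is thus at most $2\|w\|_{L^2}$. Hence
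$$\mathbb EG(y)^n\le C_n\qquad\text{uniformly in }f,\ r\text{ and }y.\tag{20}$$

**Step 2: the upper bound.** By (G3) and Cauchy–Schwarz, for small $\epsilon>0$,
$$E_{P_0}\Big(\frac{dP_b}{dP_0}\Big)^{1+\epsilon}=E_{P_b}e^{\epsilon\Xi_T+\epsilon\langle\Xi\rangle_T/2}\le\big(E_{P_b}e^{(2\epsilon^2+\epsilon)\langle\Xi\rangle_T}\big)^{1/2}<\infty.$$
Under $P_0$, $F_r$ has the law of $G(x_0)$. Hölder's inequality and (20) give $E_{P_b}F_r^2\le C$.

**Step 3: the lower bound.** For $r\le2T/3$, Plancherel's formula gives
$$\int\mathbb EG(y)^2dy=\frac1{2\pi}\int|\widehat f(\xi)|^2\iint_{[r,T]^2}e^{-\sigma^2\xi^2|t-s|^{2H}/2}\,ds\,dt\,d\xi\ge c.$$
Moreover, $G(y)=0$ unless $\sigma\|B\|_\infty\ge\operatorname{dist}(y,I)$. By Cauchy–Schwarz and (20) with $n=4$, $\mathbb EG(y)^2\le Ce^{-cy^2}$. So there is $a>0$, independent of $f$ and $r$, such that $\mathbb EG(x_0+\theta)^2\ge c$ when $\theta$ is uniform on $[-a,a]$ and independent of $B$.

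Let $P_*$ be the law of $t\mapsto x_0+\sigma B_t+\theta\,\omega(3t/T)$. For $r\ge T/3$, the law of $F_r$ under $P_*$ is that of $G(x_0+\theta)$. The Paley–Zygmund inequality and (20) give $P_*(|F_r|\ge c_1)\ge c_1$, with $c_1>0$ independent of $f$ and $r$.

By the Cameron–Martin theorem and (G3), $P_*\ll P_0\ll P_b$. These three measures do not depend on $f$ or $r$. Absolute continuity therefore provides $c_2>0$ such that every event of $P_*$-probability at least $c_1$ has $P_b$-probability at least $c_2$. Thus $E_{P_b}F_r^2\ge c_1^2c_2$. ∎

**Lemma 4.4.** *For $0<r<t\le T$, the densities of $X_t$ and $(X_r,X_t)$ satisfy*
$$p_t(y)\le Ct^{-H},\qquad p_{r,t}(x,y)\le C\,\frac{r^{-H}(t-r)^{2H}}{((t-r)^H+|y-x|)^3}.$$

*Proof.* Apply (G2) with $\kappa_{0,t}$. By (7), $\partial X_t/\partial\xi\ge ct^H$, which gives the first bound.

Put $\tau:=t-r$, and apply (G2) with $\kappa_1=\kappa_{0,r}$ and $\kappa_2=\kappa_{r,\tau}$. The determinant of their Gram matrix is bounded. Given $B^\perp$, the variable $X_r$ depends only on $\xi_1$, and
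$$\partial X_r/\partial\xi_1\ge cr^H,\qquad\partial X_t/\partial\xi_2\ge c\tau^H.$$
So $\xi\mapsto(X_r,X_t)$ is a diffeomorphism of $\mathbb R^2$ with Jacobian at least $cr^H\tau^H$. By Gronwall's lemma and (G1),
$$1+\tau^{-H}|X_t-X_r|\le C(Y+\|\xi\cdot\kappa\|_{\rm CM}),\qquad Y:=1+\|B^\perp\|_\infty+\tau^{-H}|B_t^\perp-B_r^\perp|.$$
Since $B^\perp=\mathbb E(B\mid B^\perp)$, Jensen's inequality gives $\mathbb EY^3\le C$. Changing variables conditionally on $B^\perp$, we obtain
$$(1+\tau^{-H}|y-x|)^3p_{r,t}(x,y)\le Cr^{-H}\tau^{-H}\,\mathbb E\sup_{z\ge0}(Y+z)^3e^{-z^2/2}\le Cr^{-H}\tau^{-H}.\qquad∎$$

We turn to the proposition. Let $\varphi\in C_I^1$. The bound $|\varphi|_\Psi\le C\|\varphi\|_0$ follows from Lemma 4.4.

Since $|\widehat\varphi|^2\le|I|\,\|\varphi\|_0^2/(2\pi)$, the frequencies $|\xi|\le1/|I|$ carry at most a fraction $1/\pi$ of $\|\varphi\|_0^2$. Therefore
$$c\|\varphi\|_\beta\le\|\varphi'\|_{\beta-1}\le\|\varphi\|_\beta.\tag{21}$$

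**Lower bound on $\mathfrak M$.** By (4), Lemma 4.3 with $f=\varphi'$, and (21),
$$\mathfrak M(\varphi,\varphi)\ge c\int_{T/3}^{2T/3}\mathbb EF_r^2\,dr\ge c\|\varphi\|_\beta^2 .$$

**Upper bound on $\Sigma$.** Put $A(t):=\int_0^tJ_u(t,t-r)\gamma(r)\,dr$. Then $A(0)=0$ and $|A'(t)|\le\gamma(t)+C$. Proposition 2.1 and an integration by parts give
$$\sigma\delta(\varphi(X))=\int_{x_0}^{X_T}\varphi(y)\,dy-\int_0^T(\varphi b)(X_t)\,dt-\sigma^2\int_0^TA'(r)F_r\,dr .$$
The first two terms are $O(\|\varphi\|_0)$ in $L^2(\mathbb P)$. The third is $O(\|\varphi\|_\beta)$ by Minkowski's inequality and Lemma 4.3. So $\Sigma(\varphi)\le C\|\varphi\|_\beta^2$.

**Upper bound on $\mathfrak F$.** By (6) with $v=\varphi(X)\mathbf 1_{[0,T]}$,
$$\mathfrak F(\varphi)\le C\iint_{0<r<t<T}\frac{\mathbb E(\varphi(X_t)-\varphi(X_r))^2}{(t-r)^{2H}}\,dr\,dt+C\int_0^T\big(t^{1-2H}+(T-t)^{1-2H}\big)\mathbb E\varphi(X_t)^2dt.$$
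One has $\int_0^\infty(\tau^H+|z|)^{-3}d\tau=C|z|^{-1-2\beta}$. By Lemma 4.4, the first term is at most
$$C\iint\frac{(\varphi(y)-\varphi(x))^2}{|y-x|^{1+2\beta}}\,dx\,dy\le C\|\varphi\|_\beta^2.$$
For the second term, put $p:=2/(1-2\beta)=2H/(1-H)$. Lemma 4.4 and Sobolev's embedding give
$$\mathbb E\varphi(X_t)^2\le\big(Ct^{-H}\|\varphi\|_{L^p}^p\big)^{2/p}\le Ct^{H-1}\|\varphi\|_\beta^2.$$
The resulting time integral converges because $H<1$. So $\mathfrak F(\varphi)\le C\|\varphi\|^2_\beta$.

**The reverse bounds.** All three follow from the bounds above and the information inequality
$$\mathfrak M(\varphi,\varphi)^2\le2\,\Sigma(\varphi)\,\mathfrak F(\varphi).\tag{22}$$
To prove (22), consider the bounded functional of the path
$$Y_\theta:=\int_0^T((b+\theta\varphi)\varphi)(X_t)\,dt-\mathcal S_{b+\theta\varphi}(\varphi).$$
It is centered under $P_{b+\theta\varphi}$ by Proposition 2.1. By (2), $E_{P_b}Y_\theta=\theta\,\mathfrak M(\varphi,\varphi)+O(\theta^2)$.

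The squared Hellinger distance $\int(\sqrt{dP_b}-\sqrt{dP_{b+\theta\varphi}})^2$ is at most the Kullback divergence, which equals $\theta^2\mathfrak F(\varphi)/2$ by (G3). By Cauchy–Schwarz,
$$(E_{P_b}Y_\theta)^2\le\theta^2\,\mathfrak F(\varphi)\big(E_{P_b}Y_\theta^2+E_{P_{b+\theta\varphi}}Y_\theta^2\big).$$
As $\theta\to0$, $Y_\theta\to Y_0$ uniformly and $P_{b+\theta\varphi}\to P_b$ in total variation. Both second moments therefore tend to $\Sigma(\varphi)$, which gives (22). ∎

### 4.5. Proof of Theorem 3.5

Linear and bilinear forms on $V$ are measured in the operator norms induced by $|\cdot|_\Psi$.

**Step 1: linearization.** Put
$$G_N(g)(\psi):=\frac1N\sum_{i=1}^N\Big(\int_0^T(g\psi)(X^i_t)\,dt-\mathcal S^i_g(\psi)\Big),\qquad\Delta:=-G_N(b).$$
By Proposition 2.1, $\sqrt N\Delta(\psi)$ is centered with variance $\Sigma(\psi)$. Let $\Psi_N$ and $\mathfrak M_N$ be the empirical versions of $\Psi$ and $\mathfrak M$. For $\varphi,\psi\in C_I^1$ with $\|\varphi'\|_\infty\le M$, Taylor's formula and (2) give, uniformly over the paths,
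$$G_N(b+\varphi)(\psi)=-\Delta(\psi)+\mathfrak M_N(\varphi,\psi)+O(\|\varphi'\|_\infty^2\|\psi'\|_\infty).\tag{23}$$

The variables averaged in $\Delta(\psi)$ are bounded by $C\|\psi'\|_\infty$. Those averaged in $\Psi_N(\varphi,\psi)$ and $\mathfrak M_N(\varphi,\psi)$ are bounded by $C\|\varphi'\|_\infty\|\psi'\|_\infty$. Summing variances in a $\Psi$-orthonormal basis of $V$, we get
$$\|\Delta\|=O_{\mathbb P}(D\sqrt{m/N}),\qquad\|\Psi_N-\Psi\|+\|\mathfrak M_N-\mathfrak M\|=O_{\mathbb P}(mD^2/\sqrt N).$$
In particular, $\Psi_N\ge\Psi/2$ on $V$ with probability tending to $1$. On this event, the elements of $b_0+V$ are determined by their restrictions to $R$.

Let $b_N\in b_0+V$ attain $\varepsilon$, and put $\varphi:=\widetilde b-b_N$. For large $N$, $b_N\in\mathcal C$. By (9) and (23),
$$\Psi_N(\varphi,\varphi)\le-G_N(b_N)(\varphi)\le(\|\Delta\|+CD\varepsilon)|\varphi|_\Psi .$$
Hence $|\varphi|_\Psi=O_{\mathbb P}(D\sqrt{m/N})$, and
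$$\|\widetilde b'-b'\|_\infty=O_{\mathbb P}(D^2\sqrt{m/N})=o_{\mathbb P}(1).$$
So $\widetilde b'\le-M/2$ with probability tending to $1$. The constraint is then inactive, and (12) says that $G_N(\widetilde b)=0$ on $V$. By (23),
$$\|\mathfrak M(\varphi,\cdot)-\Delta\|=O_{\mathbb P}\Big(D\varepsilon+\frac{m^{3/2}D^3+mD^5}N\Big)=o_{\mathbb P}(N^{-1/2}).$$

Define $\widetilde Z,\widehat Z\in V$ by
$$\mathfrak M(\widetilde Z,\psi)=\Psi(\widehat Z,\psi)=\sqrt N\Delta(\psi),\qquad\psi\in V.$$
By Theorem 2.2, $\mathfrak M(\psi,\psi)\ge|\psi|_\Psi^2$, so the inverse of $\mathfrak M$ has norm at most $1$. Since $|b_N-b|_\Psi\le C\varepsilon$, we get $\sqrt N(\widetilde b-b)=\widetilde Z+o_{\mathbb P}(1)$.

The oracle satisfies $\Psi_N(\widehat b-b,\cdot)=\Delta$ on $V$ exactly. The same estimates, without the Taylor remainder, give $\sqrt N(\widehat b-b)=\widehat Z+o_{\mathbb P}(1)$.

**Step 2: linear forms.** Given $L$, let $\psi\in V$ be such that $L=\mathfrak M(\cdot,\psi)$. Put $\|L\|_*:=\sup_{\varphi\in V\setminus\{0\}}|L(\varphi)|/\|\varphi\|_\beta$. By Proposition 3.4,
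$$c\|\psi\|_\beta^2\le\mathfrak M(\psi,\psi)=L(\psi)\le\|L\|_*\|\psi\|_\beta.$$
Since $L(\widetilde Z)=\sqrt N\Delta(\psi)$,
$$\operatorname{var}L(\widetilde Z)=\Sigma(\psi)\le C\|\psi\|_\beta^2\le C\|L\|_*^2.\tag{24}$$
As $\mathfrak F(\varphi)\le C\|\varphi\|_\beta^2$, this proves (11).

**Step 3: counting dimensions.** Choose a $\Psi$-orthonormal basis $(\varphi_j)$ of $V$ which is also orthogonal for $\|\cdot\|_\beta$. Order it so that $\mu_j:=\|\varphi_j\|_\beta^2$ is nondecreasing. We claim that
$$\mu_j\ge cj^{2\beta}.\tag{25}$$
For $j=1$, this follows from $|\cdot|_\Psi\le C\|\cdot\|_0$.

For $j\ge2$, cut $I$ into $j-1$ equal intervals. Some nonzero $\varphi\in\operatorname{span}(\varphi_1,\dots,\varphi_j)$ has mean zero on each of them. On each such interval $U$,
$$\int_U\varphi^2=\frac1{2|U|}\iint_{U^2}(\varphi(x)-\varphi(y))^2\,dx\,dy\le|U|^{2\beta}\iint_{U^2}\frac{(\varphi(x)-\varphi(y))^2}{|x-y|^{1+2\beta}}\,dx\,dy.$$
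Summing over the intervals gives
$$|\varphi|_\Psi^2\le Cj^{-2\beta}\|\varphi\|_\beta^2\le Cj^{-2\beta}\mu_j|\varphi|_\Psi^2,$$
which proves (25).

The coordinate form $L_j:=\Psi(\cdot,\varphi_j)$ satisfies $\|L_j\|_*^2=1/\mu_j$. By (24), (25) and Proposition 3.4,
$$\mathbb E|\widetilde Z|_\Psi^2\le C\sum_{j=1}^m\frac1{\mu_j}\le Cm^{1-2\beta},\qquad\mathbb E|\widehat Z|_\Psi^2=\sum_{j=1}^m\Sigma(\varphi_j)\ge c\sum_{j=1}^m\mu_j\ge cm^{1+2\beta}.$$
Since $2\beta=2-1/H$, the proof is complete. ∎

## References

[1] C. Amorino, L. Coutin and N. Marie. Fixed-point estimation of the drift parameter in stochastic differential equations driven by rough multiplicative fractional noise. arXiv:2507.09787.

[2] C. Amorino, I. Nourdin and R. Shevchenko. Fractional interacting particle system: drift parameter estimation via Malliavin calculus. arXiv:2502.06514.

[3] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

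[4] F. Comte and N. Marie. Nonparametric estimation in fractional SDE. arXiv:1806.00115.

[5] F. Comte and N. Marie. Nonparametric estimation for i.i.d. paths of fractional SDE. arXiv:2004.03417.

[6] Y. Hu and D. Nualart. Parameter estimation for fractional Ornstein–Uhlenbeck processes. *Statist. Probab. Lett.* 80, 2010.

[7] Y. Hu, D. Nualart and F. Xu. Central limit theorem for an additive functional of the fractional Brownian motion. *Ann. Probab.* 42, 2014.

[8] Y. Hu, D. Nualart and H. Zhou. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. arXiv:1803.01032.

[9] X.-M. Li, F. Panloup and J. Sieber. On the (non)stationary density of fractional-driven stochastic differential equations. *Ann. Probab.* 51, 2023.

[10] J.-L. Lions and G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.* 20, 1967.

[11] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, 2nd edition. Springer, 2001.

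[12] N. Marie. On a computable Skorokhod's integral based estimator of the drift parameter in fractional SDE. arXiv:2301.05341.

[13] N. Marie. On a calculable Skorokhod's integral based projection estimator of the drift function in fractional SDE. arXiv:2307.04949.

[14] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[15] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[16] D. Nualart and Y. Ouknine. Regularization of differential equations by fractional noise. *Stochastic Process. Appl.* 102, 2002.

[17] E. H. Zarantonello. Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, Madison, 1960.
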